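# How Much Noise Can a Network of Identical Phase-Oscillators Tolerate? A Cover Time Formula with Applications to Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagpal, Nair, Parise and Anderson allocate the edge weights of an oscillator network by minimizing a vulnerability measure of its linearization. We determine how much noise the nonlinear network can bear, for oscillators with a common natural frequency and independent white noises of equal intensity. The *noise tolerance* is the largest intensity at which all phases lie within an angle $\gamma$ of one another for all but a fraction $\varepsilon$ of the time. For every connected network of total weight one, every $\gamma\le\pi/6$ and every $\varepsilon\le1/2$, we prove that it equals $\gamma^2/(t_{\rm cov}+\mathcal M\log(1/\varepsilon))$ up to universal constants. Here $t_{\rm cov}$ is the cover time of the random walk and $\mathcal M$ is the worst case vulnerability measure. The tolerance is also within a factor $1+O(\gamma^2\log(1/\gamma))$ of a concave function of the weights, uniformly over networks. Minimizing $\mathcal M$ is optimal up to a constant on $n$ nodes when $\varepsilon\le1/n$, but can lose a factor of order $\log n$ when $\varepsilon=1/2$. If only a subset of the nodes must stay together, the linearization can overestimate the tolerance by an unbounded factor. A reallocation of the weights then recovers the predicted tolerance, up to a constant on planar graphs and up to a logarithm of the subset's size on all graphs.

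**Index Terms.** Coupled phase-oscillators, convex optimization, cover time, effective resistance, phase cohesiveness, robust network design.

## I. Introduction

Networks of coupled phase-oscillators, including models of the high voltage electric grid, are usually designed through their linearization. The designer assumes that phase differences stay small and minimizes their linear response to noise. Under persistent noise, however, a network eventually leaves the basin of its synchronized state, and it may spend long periods near other stable states. This raises two questions:

1. How much noise can a given nonlinear network bear while keeping its phases together most of the time?
2. Which edge weights make that amount as large as possible?

We study them on a connected, undirected graph $G=(V,E)$ with $n\ge2$ nodes and edge weights $b_{ij}\ge0$. The phases obey

$$d\theta_i=\Big(\omega_0-\sum_{j}b_{ij}\sin(\theta_i-\theta_j)\Big)dt+\sqrt{2\tau}\,dW_i,\tag{1}$$

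where the $W_i$ are independent Brownian motions and $\tau>0$ is the noise intensity. From any initial condition, long-run time averages are given by the stationary law

$$\mu_{b,\tau}(d\theta)\propto\exp\Big(-\frac1\tau\sum_{(i,j)\in E}b_{ij}\big(1-\cos(\theta_i-\theta_j)\big)\Big)d\theta .\tag{2}$$

This is the XY model of statistical mechanics, and it depends only on $b/\tau$. It is also the stationary law of the phases in the second-order model with arbitrary inertias, dampings $d_i$, injections $d_i\omega_0$ and noises $\sqrt{2d_i\tau}\,dW_i$.

**Notation.** $\mathbb L(b)$ is the weighted Laplacian, $\mathbb L^\dagger$ its pseudoinverse, and $\Omega_{ij}(b)$ the effective resistance. Distance on the circle is written $|\cdot|_\circ$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$. None of these constants depends on the graph, the weights or any other parameter.

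### A. Vulnerability Measure

Building on Tyloo, Pagnier and Jacquod [2], Nagpal et al. [1] assign to node $k$ the vulnerability

$$\hat{\mathcal M}_k(b)=n^{-1}\sum_j\Omega_{jk}(b)-n^{-2}\sum_{i<j}\Omega_{ij}(b)=\mathbb L^\dagger_{kk}.$$

They minimize its largest value over a chosen set of nodes by semidefinite programming, with weights in

$$\mathcal X=\{b\ge0:\ b^T\mathbf 1=1,\ G(b)\text{ is connected}\}.$$

Their derivation replaces the cosines of the steady state phase differences by one, which is exact for a common natural frequency. They perturb one node at a time, whereas (1) perturbs all nodes. The same measure arises here, because $\tau\hat{\mathcal M}_k$ is the stationary variance of $\theta_k$ about the mean phase in the linearization of (1).

Write $\mathcal M(b)=\max_{k\in V}\hat{\mathcal M}_k(b)$. The two expressions for $\hat{\mathcal M}_k$ give

$$\mathcal M(b)\le\max_{i,j}\Omega_{ij}(b)\le4\mathcal M(b).\tag{3}$$

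### B. Existing Literature and Contributions

The design methods of [1], [3]–[5] optimize quantities attached to a linear model. Phase cohesiveness appears in [1], [5], [6] as a constraint on the noiseless steady state, and [7] optimizes deterministic nonlinear synchrony by gradient methods. Tyloo, Delabays and Jacquod [8] propose a criterion for noise-induced escape from equilibrium and test it numerically.

For the law (2), long-range order is known on lattices of dimension at least three [9], [10], and Gaussian limits are known on lattices at very low temperature [11]. Disertori and Mihailescu [12] bound two-point correlations on general graphs in terms of effective resistance and apply the bound to random geometric graphs. Our questions require control of all phase differences at once, from both sides, with no geometric hypothesis.

This paper makes three contributions. First, we determine the noise tolerance of every network (1), with a relative error that vanishes with the permitted angle, uniformly in the network and the required reliability. Second, we express it through the cover time and the vulnerability measure, which shows when the objective of [1] is the right one. Third, we treat the case in which only some nodes, such as the generators, must stay together.

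Several ideas are borrowed. The angles of a vector Gaussian free field form an XY model given its moduli [14, Prop. 2.3], and the scalar version of this fact was used on general graphs in [13]. Obtaining Gaussian tails from the location of zeros is in the spirit of Lee–Yang theory [15], [16]. Our convexity argument applies the variance inequality of [21]. Other tools are credited where they are used.

Section II formulates the problem. Section III proves the main theorem, and Section IV interprets it through random walks. Section V treats subsets of nodes.

## II. Problem Formulation

Fix a set $V'\subseteq V$ of at least two nodes that must stay together, an angle $\gamma\in(0,\pi/6]$ and a failure fraction $\varepsilon\in(0,1/2]$. These ranges are assumed throughout. Let

$$\rho(\theta)=\max_{k,l\in V'}|\theta_k-\theta_l|_\circ .$$

We say that $b$ *tolerates* $\tau$ if $\mu_{b,\tau}(\rho>\gamma)\le\varepsilon$. The *noise tolerance* $\tau^*(b)$ is the supremum of the tolerated intensities. The design problem is to maximize $\tau^*(b)$ over $\mathcal X$.

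To define its linearization, fix $o\in V'$ and measure all phases relative to $\theta_o$. The *Gaussian free field* $\phi$ of $b$ has $\phi_o=0$ and density proportional to $\exp(-\frac12\phi^T\mathbb L\phi)$, so that $\mathbb E(\phi_i-\phi_j)^2=\Omega_{ij}$. On vectors with $x_o=0$, put

$$\|x\|=\max_{k,l\in V'}|x_k-x_l|,\qquad K_s=\{x:\|x\|\le s\},\qquad F(s)=\mathbb P(\phi\in K_s).$$

For $s<\pi/2$, we have $\rho(\theta)\le s$ exactly when the vector of representatives of $\theta$ in $(-\pi,\pi]$ lies in $K_s$.

Define $q=q(b)$ by $F(q)=1-\varepsilon$. The linearized phases have the law of $\sqrt\tau\phi$, so their tolerance is

$$\hat\tau(b)=\gamma^2/q(b)^2 .$$

We also write $w(b)=\mathbb E\|\phi\|$ and $\sigma(b)^2=\max_{k,l\in V'}\Omega_{kl}$. These definitions make sense for any connected weights, and $\hat\tau(\lambda b)=\lambda\hat\tau(b)$. We may therefore take $\tau=1$ in proofs, by replacing $b$ with $b/\tau$.

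We use four known results.

**(G) Ginibre's inequality [17].** Under (2), the quantity $D_{ij}=\mathbb E|e^{\mathrm i\theta_i}-e^{\mathrm i\theta_j}|^2$ is nonincreasing in the weight of every pair of nodes. Letting a weight tend to infinity shows that identifying two nodes does not increase it.

**(R) Royen's inequality [18].** For a centered Gaussian measure $\nu$ and symmetric convex sets $K,K'$, we have $\nu(K\cap K')\ge\nu(K)\nu(K')$. Integrating over level sets gives $\int_Kf\,d\nu\ge\nu(K)\int f\,d\nu$ for even log-concave $f$. It gives the reverse inequality for even convex integrable $f\ge0$.

**(S) The S-inequality [19].** If a closed symmetric convex set $K$ and a symmetric strip $P$ satisfy $\nu(K)=\nu(P)$, then $\nu(tK)\ge\nu(tP)$ for $t\ge1$. The inequality reverses for $t\le1$.

**(T) Talagrand's comparison theorem [20, Thms. 8.5.5 and 8.6.1].** Suppose that real random variables $(X_k)_{k\in V'}$ satisfy $\mathbb P(|X_k-X_l|>t)\le2\exp(-t^2/(\kappa^2\Omega_{kl}))$ for all $k\ne l$ and $t>0$. Then for every $v\ge0$,

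$$\mathbb P\Big(\max_{k,l}|X_k-X_l|>C\kappa(w+v\sigma)\Big)\le2e^{-v^2}.$$

Let $g$ be standard normal and define $a$ by $\mathbb P(|g|>a)=\varepsilon$. Then $a^2/2>1/5$ and $a^2\asymp\log(1/\varepsilon)$. Since $e^{x^2/2}\mathbb P(|g|>x)$ is decreasing, (S) implies

$$1-F(tq)\le\varepsilon e^{-(t^2-1)/5}\ \ (t\ge1),\qquad 1-F(tq)\ge\varepsilon e^{(1-t^2)/5}\ \ (0\le t\le1).\tag{4}$$

Integrating the first bound gives $w\le Cq$. Considering one pair gives $a\sigma\le q$, and Gaussian concentration gives $q\le w+\sigma\sqrt{2\log(1/\varepsilon)}$. Hence

$$q\asymp w+\sigma\sqrt{\log(1/\varepsilon)}.\tag{5}$$

## III. Optimization Framework

**Theorem 1.** *There is a universal constant $C$ such that, with $\Lambda=1+C\gamma^2\log(1/\gamma)$, the following hold for (1) on every connected weighted network, for all $\gamma\le\pi/6$ and $\varepsilon\le1/2$.*

*(a) For every $V'$, no intensity $\tau>\Lambda\hat\tau(b)$ is tolerated.*

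*(b) If $V'=V$, every intensity $\tau\le\hat\tau(b)/\Lambda$ is tolerated.*

*In particular, $\Lambda^{-1}\le\tau^*(b)/\hat\tau(b)\le\Lambda$ when $V'=V$.*

The error is optimal up to the logarithm. For a single edge, $\tau^*/\hat\tau$ tends to $2(1-\cos\gamma)/\gamma^2=1-\gamma^2/12+O(\gamma^4)$ as $\varepsilon\to0$. We first give the consequence for design and then prove the two parts.

### A. Convex Optimization Problem

**Proposition 2.** *For every $V'$, the function $\hat\tau$ is concave on $\mathcal X$.*

*Proof.* Let $\nu_A$ be the centered Gaussian measure with inverse covariance $A$. We claim that $\log\nu_A(K)$ is concave in $A$ for every symmetric convex $K$ with nonempty interior.

After a linear change of variables, it suffices to differentiate twice at $A=I$ in a symmetric direction $H$. With $\nu^K=\nu_I(\cdot\mid K)$, the second derivative is

$$\tfrac14\big(\operatorname{Var}_{\nu^K}(x^THx)-\operatorname{Var}_{\nu_I}(x^THx)\big).$$

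Cordero-Erausquin, Fradelizi and Maurey [21] proved that $\operatorname{Var}_{\nu^K}f\le\frac12\int|\nabla f|^2d\nu^K$ when $\int\nabla f\,d\nu^K=0$. Together with (R), this gives

$$\operatorname{Var}_{\nu^K}(x^THx)\le2\int|Hx|^2d\nu^K\le2\operatorname{Tr}H^2=\operatorname{Var}_{\nu_I}(x^THx),$$

which proves the claim.

The inverse covariance of $\phi$ is linear in $b$. Hence $\{b:\hat\tau(b)\ge1\}=\{b:F(\gamma)\ge1-\varepsilon\}$ is a convex subset of the cone of connected weights. A positive function that is homogeneous of degree one and has a convex superlevel set is concave. ∎

**Corollary 3.** *Let $V'=V$. If $b\in\mathcal X$ attains a fraction $1-\eta$ of the value of the convex problem $\sup_{\mathcal X}\hat\tau$, then $\tau^*(b)\ge(1-\eta)\Lambda^{-2}\sup_{\mathcal X}\tau^*$.*

This follows by applying Theorem 1 to $b$ and to each competitor.

### B. A Necessary Condition for Cohesiveness

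The next lemma is a bound of Mermin–Wagner type for the largest phase difference. Its proof adds Gaussian noise to the phases. If the phases were too concentrated, that noise could be estimated more accurately than its conditional law permits.

**Lemma 4.** *For $\tau=1$, every $V'$ and every $s>0$,*

$$\mu_{b,1}(\rho\le\gamma)\,F(s)\le F\Big(\gamma\sqrt{1+s^2/(\pi-\gamma)^2}\Big).$$

*Proof.* Let $\lambda=(\pi-\gamma)/s$. Draw $\theta$ from (2) with $\theta_o=0$, draw $\xi=\lambda\phi$ independently, and put $Y=\theta+\xi\bmod2\pi$. Let $y$ be the vector of representatives of $Y$ in $(-\pi,\pi]$.

Suppose that $\rho(\theta)\le\gamma$ and $\|\xi\|<\pi-\gamma$. For $k\in V'$, the representative of $\theta_k$ plus $\xi_k$ lies in $(-\pi,\pi)$, so it equals $y_k$. Thus $\xi-y\in K_\gamma$, and

$$\mu_{b,1}(\rho\le\gamma)F(s)\le\mathbb P(\xi-y\in K_\gamma).$$

The Hessian of $\sum b_{ij}(1-\cos(\theta_i-\theta_j))$ is everywhere at most $\mathbb L$. Given $Y$, the vector $\xi-y$ therefore has a density $e^{-U}$ on $\mathbb R^{V\setminus\{o\}}$ with $\nabla^2U\preceq(1+\lambda^{-2})\mathbb L$.

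Let $\nu$ be the law of $\phi/\sqrt{1+\lambda^{-2}}$. The conditional law of $\xi-y$ is then $f\,d\nu$ with $f$ log-convex, hence convex. Replacing $f$ by its even part changes neither $\int f\,d\nu=1$ nor $\int_{K_\gamma}f\,d\nu$. By (R),

$$\mathbb P(\xi-y\in K_\gamma\mid Y)\le\nu(K_\gamma)=F\big(\gamma\sqrt{1+\lambda^{-2}}\big).\qquad∎$$

*Proof of Theorem 1(a).* Suppose that $\tau=1$ is tolerated. We must show that $1/\hat\tau\le\Lambda$. Apply Lemma 4 with $s=uq$, where $u\ge1$. Its right side is $F(tq)$ with

$$t^2=\hat\tau+u^2\gamma^2/(\pi-\gamma)^2 .$$

By (4), its left side is at least $1-\varepsilon-\varepsilon e^{-(u^2-1)/5}$. If $t\le1$, its right side is at most $1-\varepsilon-\varepsilon(1-t^2)/5$. Hence $t^2\ge1-5e^{-(u^2-1)/5}$, which also holds if $t>1$. It follows that

$$\hat\tau\ge1-5e^{-(u^2-1)/5}-u^2\gamma^2/(\pi-\gamma)^2 .$$

Since $\gamma/(\pi-\gamma)\le1/5$, the choice $u^2=17$ gives $\hat\tau\ge1/9$. The choice $u^2=1+10\log(1/\gamma)$ gives $\hat\tau\ge1-C\gamma^2\log(1/\gamma)$. The two bounds together prove the claim. ∎

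### C. Ensuring Synchronicity

The energy in (2) is convex near the synchronized state, but it may have many other local minima. The main step toward part (b) is to show that the entire remainder of the torus carries little mass. We begin with pairs of nodes.

**Lemma 5.** *On any connected weighted network, let $W=\mathbb E\max_{i,j}|\phi_i-\phi_j|$, with the maximum taken over all nodes. If $\sqrt\tau\,W\le1/16$, then $D_{ij}\le64\,\tau\,\Omega_{ij}$ for all $i,j$.*

*Proof.* Take $\tau=1$. Let $\phi'$ be an independent copy of $\phi$ and write

$$\Phi_i=\tfrac12+\phi_i+\mathrm i\phi'_i=r_iz_i,\qquad r_i>0,\quad|z_i|=1 .$$

The density of $\Phi$ is proportional to $\exp(-\frac12\sum b_{ij}|\Phi_i-\Phi_j|^2)$, and

$$|\Phi_i-\Phi_j|^2=(r_i-r_j)^2+r_ir_j|z_i-z_j|^2 .\tag{6}$$

Given $r$, the arguments of $z$ therefore have the law (2) with weights $b_{ij}r_ir_j$.

Let $\mathcal A$ be the event that $1/4\le r_i\le1$ for all $i$, which depends only on $r$. Since $\mathbb E\max_i|\Phi_i-\frac12|\le2W\le1/8$, Markov's inequality gives $\mathbb P(\mathcal A)\ge1/2$. On $\mathcal A$ the conditional weights are at most $b$. By (G) and (6),

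$$D_{ij}\le\mathbb E\big[|z_i-z_j|^2\mid\mathcal A\big]\le32\,\mathbb E|\Phi_i-\Phi_j|^2=64\,\Omega_{ij}.\qquad∎$$

This bound concerns second moments. The next lemma, proved in Appendix A, converts it into a tail bound.

**Lemma 6.** *Under any law of the form (2), for all $i\ne j$ and $t>0$,*

$$\mathbb P(|\theta_i-\theta_j|_\circ>t)\le2e^{-ct^2/D_{ij}} .$$

**Lemma 7.** *Let $\mu$ be any law of the form (2) on a node set containing $V'$. Suppose that under $\mu$ we have $D_{kl}\le64\,\tau\,\Omega_{kl}(b)$ for all $k,l\in V'$. Then, for a universal $C_0\ge1$ and all $u\ge1$,*

$$\mu\big(\rho>C_0u\sqrt\tau\,q(b)\big)\le\varepsilon e^{-u^2}.$$

*Proof.* Put $X_k=|\theta_k-\theta_o|_\circ$. Then $X_o=0$, $\rho\le2\max_kX_k$ and $|X_k-X_l|\le|\theta_k-\theta_l|_\circ$. By Lemma 6, (T) applies with $\kappa=C\sqrt\tau$. Choose $v^2=u^2+\log(2/\varepsilon)$ and note that $w+v\sigma\le Cuq$ by (5). ∎

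*Proof of Theorem 1(b).* Take $\tau=1$. Since $V'=V$, we have $W=w\le Cq$. Lemmas 5 and 7 therefore give, whenever $q\le c$,

$$\mu_{b,1}(\rho>C_0uq)\le\varepsilon e^{-u^2}\qquad(u\ge1).\tag{7}$$

Taking $u=1$ shows that $\tau=1$ is tolerated whenever $q\le c\gamma$. This proves the claim for $\gamma$ above any fixed positive constant, so we may assume that $\gamma$ is small.

Put $\alpha=C_0\gamma\sqrt{2\log(1/\gamma)}$ and $\delta=\alpha^2$. For small $\gamma$ we have $10\gamma^2\le\delta\le1$, and so $\cos\alpha\ge1/(1+\delta)$. It suffices to prove that $\tau=1$ is tolerated when $q\le\gamma/(1+\delta)$. In that case (7) gives

$$\mu_{b,1}(\rho>\alpha)\le\varepsilon\gamma^2 .$$

Conditioned on $\rho\le\alpha$, the representatives of the phases have a density with respect to the law of $\phi/\sqrt{\cos\alpha}$. That density is proportional to

$$\mathbf 1_{K_\alpha}(x)\exp\Big(-\sum b_{ij}\big[1-\cos(x_i-x_j)-\tfrac12(x_i-x_j)^2\cos\alpha\big]\Big).$$

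It is even and log-concave, because every difference on $K_\alpha$ is at most $\alpha$. By (R),

$$\mu_{b,1}(\rho>\gamma\mid\rho\le\alpha)\le1-F(\gamma\sqrt{\cos\alpha}).$$

Finally, $\gamma^2\cos\alpha\ge(1+\delta)q^2$, so (4) gives

$$\mu_{b,1}(\rho>\gamma)\le\varepsilon\big(e^{-\delta/5}+\gamma^2\big)\le\varepsilon\big(1-\delta/10+\gamma^2\big)\le\varepsilon .\qquad∎$$

## IV. Interpretations

Throughout this section $V'=V$.

### A. Graph Theoretic Analysis

In [1], the vulnerability measure is expressed through commute times of the random walk that moves from $i$ to $j$ with probability proportional to $b_{ij}$. The tolerance also involves the *cover time* $t_{\rm cov}(b)$. This is the expected number of steps needed to visit every node, from the worst starting node.

**Theorem 8.** *For (1) on every connected graph, with $V'=V$, $b\in\mathcal X$, $\gamma\le\pi/6$ and $\varepsilon\le1/2$,*

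$$\tau^*(b)\asymp\frac{\gamma^2}{t_{\rm cov}(b)+\mathcal M(b)\log(1/\varepsilon)} .\tag{8}$$

*Along any sequence of such networks with $\varepsilon$ fixed, $\gamma\to0$ and $\mathcal M/t_{\rm cov}\to0$,*

$$\tau^*(b)=(1+o(1))\frac{\gamma^2}{4\,t_{\rm cov}(b)} .$$

*Proof.* Theorem 1 gives $\tau^*\asymp\gamma^2/q^2$. By symmetry, $w=2\,\mathbb E\max_i\phi_i$. For total weight one, Ding, Lee and Peres [22] proved that $t_{\rm cov}\asymp(\mathbb E\max_i\phi_i)^2$. Combining this with (3) and (5) gives (8).

Under the additional assumptions, $\Lambda\to1$ and $\sigma/w\to0$. Gaussian concentration then gives $q/w\to1$. Zhai's theorem [23] gives $t_{\rm cov}/(\mathbb E\max_i\phi_i)^2\to1$ whenever $\sigma/w\to0$. ∎

**Corollary 9.** *If $b^*$ minimizes $\mathcal M$ over $\mathcal X$, then*

$$\tau^*(b^*)\ge c\,\frac{\log(1/\varepsilon)}{\log(n/\varepsilon)}\,\sup_{\mathcal X}\tau^* .$$

*Proof.* The standard bound on a Gaussian maximum gives $t_{\rm cov}\asymp w^2\le C\mathcal M\log n$. The denominator in (8) thus lies between $\mathcal M\log(1/\varepsilon)$ and $C\mathcal M\log(n/\varepsilon)$. ∎

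Minimizing the objective of [1] is therefore optimal up to a constant for the nonlinear problem when $\varepsilon\le1/n$.

### B. Analytical Formulations for a Canonical Graph

The logarithmic loss allowed by Corollary 9 occurs even on trees.

**Proposition 10.** *Let $G$ consist of a hub with $N$ leaves and a pendant path of $\ell=\lceil\sqrt{N\log N}\rceil$ edges. For large $N$ and $\varepsilon=1/2$, every minimizer $b^*$ of $\mathcal M$ satisfies $\tau^*(b^*)\le(C/\log n)\sup_{\mathcal X}\tau^*$.*

*Proof.* On a tree, $\hat{\mathcal M}_k=\sum_es_{ke}^2/b_e$, where $s_{ke}$ is the fraction of nodes that $e$ separates from $k$. Put $M=\mathcal M(b^*)$. The path has resistance at least $\ell^2$, so (3) gives $M\ge\ell^2/4$. Uniform weights show that $M\le n^2$.

The optimality conditions provide a probability vector $p$, supported on the nodes with $\hat{\mathcal M}_k=M$, such that $\sum_kp_ks_{ke}^2/(b^*_e)^2$ is the same for all $e$. Multiplying by $b_e^*$ and summing shows that this common value is $M$.

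Consider one of the $N$ leaves $v$, with edge $e$. If $p_v=0$, then $1/b_e^*=n\sqrt M\ge M$. Otherwise $M=\hat{\mathcal M}_v\le\hat{\mathcal M}_{\rm hub}+1/b_e^*$. Each leaf edge, and the whole path, has resistance at most $4M$, so

$$\hat{\mathcal M}_{\rm hub}\le4M(N+\ell^2)/n^2\le M/2 .$$

In both cases $1/b_e^*\ge\ell^2/8$. The increments of $\phi$ on the leaf edges are independent, so $w(b^*)^2\ge c\,\ell^2\log N$.

Now spread half of the weight uniformly over the leaf edges and half over the path. This gives $w^2\le C(N\log N+\ell^2)\le C\ell^2$. At $\varepsilon=1/2$ we have $q\asymp w$, and Theorem 1 completes the proof. ∎

## V. High Voltage Electric Grid Application

In a grid model, the weights are susceptances, and one may ask only that the generator buses $V'$ stay together. The phases at the other buses are then free to be disordered. Theorem 1(a) and Proposition 2 still apply, but Theorem 1(b) does not. We consider two scenarios within the model (1).

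### A. Scenario 1

> An engineer installs susceptances that are optimal for the linearized model. Will the generators tolerate the predicted amount of noise?

They need not.

**Proposition 11.** *Let $G$ consist of two generators $V'=\{x,y\}$ joined by $N$ disjoint paths of length two. Uniform weights $b$ maximize $\hat\tau$ and minimize $\max_{k\in V'}\hat{\mathcal M}_k$ over $\mathcal X$. The value $\hat\tau(b)$ does not depend on $N$, whereas $\tau^*(b)\le1/(2\sqrt N)$.*

*Proof.* The automorphisms preserving $V'$ act transitively on the edges. Optimality follows by averaging, since $\hat\tau$ is concave and each $\hat{\mathcal M}_k$ is convex [1]. Also $\Omega_{xy}=4$, so $\hat\tau=\gamma^2/(4a^2)$.

Put $J=1/(2N\tau)$. Integrating out the middle nodes shows that $\theta_x-\theta_y$ has density proportional to $I_0(J|e^{\mathrm i\theta_x}+e^{\mathrm i\theta_y}|)^N$, where $I_0$ is the modified Bessel function. This expression lies between $1$ and $e^{NJ^2}$. Hence $\mu_{b,\tau}(\rho\le\gamma)\le e^{NJ^2}/6$, and toleration requires $NJ^2\ge\log3>1$. ∎

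### B. Scenario 2

> Can the same total susceptance be reallocated so that the prediction is met?

Let $d$ be the graph distance in $G$. Let $\mathsf e$ be the smallest number such that every $1$-Lipschitz map from $(V',d)$ to a Euclidean space has an $\mathsf e$-Lipschitz extension to $V$. Johnson and Lindenstrauss [24] proved that $\mathsf e\le C\sqrt{\log|V'|}$. Lee and Naor [25] proved that $\mathsf e\le C$ for planar graphs, and that $\mathsf e$ is bounded in terms of $r$ for graphs with no complete minor on $r$ nodes.

**Theorem 12.** *For every connected graph, every $V'$ and every $b\in\mathcal X$, there is $b'\in\mathcal X$ with the following property. For all $\gamma\le\pi/6$ and $\varepsilon\le1/2$, the weights $b'$ tolerate every $\tau\le c\,\hat\tau(b)/\mathsf e^2$. Consequently,*

$$\frac{c}{\mathsf e^2}\sup_{\mathcal X}\hat\tau\le\sup_{\mathcal X}\tau^*\le\Lambda\sup_{\mathcal X}\hat\tau .$$

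*The convex problem thus determines the nonlinear optimum within a universal factor on planar graphs, and within a factor $C\log|V'|$ on all graphs.*

The proof concentrates the weight on strong paths between generators. It uses the following lemma, proved in Appendix B.

**Lemma 13.** *Let $h$ be connected weights on the pairs of $V'$, and let $\delta_0=10^{-4}$. There is a multigraph on $V'$ whose links $f=kl$ have weights $\beta_f$ satisfying*

$$\mathbb L(h)\preceq\mathbb L(\beta)\preceq4\mathbb L(h),\qquad\beta_f\,\Omega_{kl}(h)\ge\delta_0,\qquad\sum_f\beta_fd_f^2\le2\sum_{k<l}h_{kl}d(k,l)^2,$$

*where $d_f=d(k,l)$.*

*Proof of Theorem 12.* The upper bound is Theorem 1(a). We construct $b'$ in four steps, writing $w=w(b)$ and $q=q(b)$.

**Step 1: Eliminating the other buses.** Let $A$ be the Schur complement of $\mathbb L(b)$ onto $V'$. Thus $x^TAx$ is the least energy of an extension of $x$ to $V$, and $\phi|_{V'}$ is the free field of $A$. Semidefinite duality, with strict feasibility on $\mathbf 1^\perp$, gives

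$$\min_{h\ge0,\ \mathbb L(h)\succeq A}\ \sum_{k<l}h_{kl}d(k,l)^2=\max_{|X_k-X_l|\le d(k,l)}\operatorname{Tr}(X^TAX),$$

where the rows $X_k$ are Euclidean vectors. (A similar duality relates vertex sparsifiers to Lipschitz extension in [26].) Extending $X$ to $V$ bounds the right side by $\mathsf e^2b^T\mathbf 1=\mathsf e^2$.

Apply Lemma 13 to a minimizer $h$. Then $\sum_f\beta_fd_f^2\le2\mathsf e^2$. The free fields of $h$ and $\beta$ have covariance at most that of $\phi|_{V'}$. By Jensen's inequality, both have expected seminorm $\|\cdot\|$ at most $w$.

**Step 2: Few links are weak.** List the numbers $1/\beta_f$ as $r_1\ge r_2\ge\cdots$. We claim that

$$r_j\le Cw^2/\log(j+1).\tag{9}$$

Let $\chi_f$ be the increment across $f$ of the free field of $h$. By Lemma 13, the covariance matrix of $(\sqrt{\beta_f}\chi_f)_f$ has norm at most $4$ and diagonal entries at least $\delta_0$. The correlation matrix therefore has norm at most $4/\delta_0$. Each of its rows has at most $C$ entries of absolute value above $1/2$.

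Among the first $j$ links, we can thus choose at least $j/C$ whose increments have pairwise correlations at most $1/2$. Each of these increments has variance at least $\delta_0r_j$. Together with the zero variable, they are $\sqrt{\delta_0r_j}$-separated in $L^2$. Sudakov's minoration [20, Thm. 7.4.1] gives $w\ge c\sqrt{r_j\log(j+1)}$, which is (9).

**Step 3: Replacing links by paths.** Form a network $H$ by replacing each link $f$ with its own path of $d_f$ edges, each of weight $\beta_fd_f$. This path has conductance $\beta_f$ and total weight $\beta_fd_f^2$. Hence $\Omega_{kl}(H)\le\Omega_{kl}(b)$ for $k,l\in V'$.

On $V'$, the free field of $H$ is that of $\beta$. On the $j$th path, it is the linear interpolation of its endpoint values plus an independent Brownian bridge of duration $r_j$, sampled at the nodes. The bridge exceeds $t$ in absolute value with probability at most $2e^{-2t^2/r_j}$. By (9) and a union bound, the expected maximum over all bridges is at most $Cw$.

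The quantity $W$ of Lemma 5, computed for $H$, is therefore at most $Cw\le Cq$. If $\tau\le c\gamma^2/q^2$, that lemma shows that on $H$

$$D_{kl}\le64\,\tau\,\Omega_{kl}(b)\qquad(k,l\in V').\tag{10}$$

**Step 4: Returning to $G$.** Lay each path of $H$ along a shortest path of $G$, adding weights where paths overlap. The total weight is at most $2\mathsf e^2$. Add a positive multiple of $b$ to obtain connected weights $\tilde b$ of total exactly $3\mathsf e^2$.

These operations identify nodes and increase weights, so (G) shows that (10) holds under $\mu_{\tilde b,\tau}$. By Lemma 7 with $u=1$, the weights $\tilde b$ tolerate every $\tau\le c\gamma^2/q^2$. Take $b'=\tilde b/(3\mathsf e^2)$, which does not depend on $\gamma$ or $\varepsilon$. ∎

## VI. Conclusion

For identical oscillators under equal white noise, the cover time and the worst case vulnerability determine the noise tolerance of the whole network up to universal constants. A concave function of the weights determines it to leading order in the permitted angle. For a subset of nodes, the linear prediction can fail for given weights, but on planar graphs a reallocation recovers it up to a constant.

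Three matters remain open. We have not made the constant in $\Lambda$ explicit. Theorem 12 is an existence statement, and we do not know whether its factor $\mathsf e^2$ can be replaced by a constant on all graphs. Finally, unequal natural frequencies or colored noise lead to stationary laws other than (2), and our proofs do not cover them.

## Appendix A: Proof of Lemma 6

Take $\tau=1$ and let $\psi\in(-\pi,\pi]$ represent $\theta_i-\theta_j$. We first show that its density is $P(\cos\psi)$, where $P$ is positive, nondecreasing and log-concave on $[-1,1]$.

Write $z_v=e^{\mathrm i\theta_v}$. For a large integer $m$, put $t_{uv}=b_{uv}/(2m)<1$ and replace each factor $e^{b_{uv}\cos(\theta_u-\theta_v)}$ by

$$|z_v+t_{uv}z_u|^{2m}=\frac{(z_v+t_{uv}z_u)^m(z_u+t_{uv}z_v)^m}{(z_uz_v)^m}.$$

These factors are positive on the torus and converge uniformly to the original ones.

The product of the numerators is homogeneous and *stable*: it has no zero with all variables in the open upper half-plane. Integrating over $\theta_v$ extracts the coefficient of one power of $z_v$. Up to a constant, this amounts to differentiating in $z_v$ and then setting $z_v=0$. By the theorems of Gauss–Lucas and Hurwitz, the result is stable or identically zero. It is not zero, because the integrand is positive.

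Integrate out all nodes other than $i$ and $j$. Every $\zeta\notin(-\infty,0]$ is a ratio of two points of the upper half-plane. The resulting Laurent polynomial in $\zeta=z_i/z_j$ therefore has all its nonzero roots on the negative axis.

It is even in $\psi$, so it is a polynomial $P_m$ in $\cos\psi=(\zeta+\zeta^{-1})/2$, and the roots of $P_m$ lie in $(-\infty,-1]$. Hence $P_m$ is nondecreasing and log-concave on $[-1,1]$. Both properties pass to the positive continuous limit $P$.

The function $U(x)=-\log(P(1-x)/P(1))$ is thus convex and nondecreasing, with $U(0)=0$. Let $\psi_0$ be the largest number in $(0,\pi]$ with $U(1-\cos\psi_0)\le1$. For $\psi_0<\psi\le\pi$, convexity gives

$$U(1-\cos\psi)\ge\frac{1-\cos\psi}{1-\cos\psi_0}\ge\frac{4\psi^2}{\pi^2\psi_0^2}.$$

Therefore, for all $\psi\in[0,\pi]$,

$$e^{-1}\mathbf 1_{\{\psi\le\psi_0\}}\le e^{-U(1-\cos\psi)}\le\exp\Big(1-\frac{4\psi^2}{\pi^2\psi_0^2}\Big).$$

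The normalizing integral is consequently of order $\psi_0$. The lower bound gives $D_{ij}\ge c\psi_0^2$, and the upper bound gives $\mathbb P(|\psi|>t)\le Ce^{-ct^2/\psi_0^2}$. Since probabilities are at most one, decreasing $c$ allows the prefactor to be $2$. ∎

## Appendix B: Proof of Lemma 13

We use the theorem of Marcus, Spielman and Srivastava [27, Cor. 1.5] in the following form. If $\sum_fv_fv_f^T=S\succ0$ and $v_f^TS^{-1}v_f\le\eta\le1$ for all $f$, the indices can be split into two classes, each with sum between $\frac12(1-5\sqrt\eta)S$ and $\frac12(1+5\sqrt\eta)S$. We iterate this halving, as in [28].

Let $\delta=2^{-m}\delta_0$, where $m$ is so large that $\delta\le h_{kl}\Omega_{kl}(h)$ whenever $h_{kl}>0$. Split each such pair into equal parallel links $f$, with weights $h_f$ satisfying $\delta/2\le h_f\Omega_{kl}(h)\le\delta$. On $\mathbf 1^\perp$, the vectors

$$v_f=\sqrt{h_f}\,\big(\mathbb L(h)^\dagger\big)^{1/2}(e_k-e_l)$$

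satisfy $\sum_fv_fv_f^T=I$ and $|v_f|^2\le\delta$.

Halve every class $m$ times. By induction, after $j$ rounds each class has sum between $2^{-j-1}I$ and $2^{-j+1}I$. Indeed, the next round can then use $\eta=2^{j+1}\delta$, and the relative errors of all rounds add up to at most

$$\sum_{j<m}5\sqrt{2^{j+1}\delta}<18\sqrt{\delta_0}=0.18 .$$

Among the $2^m$ final classes, choose one that minimizes $\sum_fh_fd_f^2$, and give its links the weights $\beta_f=2^{m+1}h_f$. All three conclusions follow. ∎
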